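\documentclass[reqno]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\BC}{{\mathbb C}}
\newcommand{\BR}{{\mathbb R}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\fS}{{\mathfrak S}}
\newcommand{\bU}{{\mathbf U}}
\newcommand{\bDe}{{\boldsymbol\Delta}}
\newcommand{\De}{\Delta}
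\newcommand{\Ga}{\Gamma}
\newcommand{\la}{\lambda}
\newcommand{\hmu}{\widehat\mu}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator{\St}{St}

\begin{document}

\title[The least dimension of the enhancement]{Structured singular value
versus diagonal scaling: the least dimension of the noncommutative
enhancement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The structured singular value $\mu$ for a complex block-diagonal
uncertainty is in general smaller than its diagonal scaling bound $\hmu$.
Ball, Groenewald and ter Horst showed, for finitely many rectangular blocks
of finite multiplicity, that the two agree when the entries of the blocks
may be operators on an infinite-dimensional Hilbert space $\cK$. We
determine all spaces $\cK$ for which this happens. If the blocks have
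multiplicities $n_p$, then equality holds for every bounded operator if and
only if $\dim\cK\ge\lfloor(\sum_p n_p^2)^{1/2}\rfloor$, with one exception:
if a scalar block $q$ satisfies $n_q>\sum_{p\ne q}n_p^2$, then the
threshold is $\max\{1,\sum_{p\ne q}n_p^2\}$. The number of blocks, their
sizes and their multiplicities may be infinite, and we also treat scalings
from an arbitrary von Neumann algebra. The case $\dim\cK=1$ contains the
classical rule $2s+f\le3$. As an application we find the least size of the
noncommuting arguments for which the strict structured Bounded Real Lemma
is valid.
\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

Doyle \cite{Doyle} and Safonov \cite{Safonov} proposed to measure the
robustness of a feedback loop by the size of the smallest block-diagonal
perturbation that makes the loop singular. Fix positive integers
$a_p,b_p,n_p$ for $p=1,\dots,K$ and consider the matrices
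\begin{equation}\label{blocks}
 \De=\diag[\,W_1\otimes I_{n_1},\dots,W_K\otimes I_{n_K}\,],
 \qquad W_p\in\BC^{a_p\times b_p}.
\end{equation}
We call $n_p$ the \emph{multiplicity} of block $p$, and we call the block
\emph{scalar} if $a_p=b_p=1$. For a matrix $M$ of compatible size, the
\emph{structured singular value} $\mu(M)$ is the largest spectral radius of
$\De M$ over all contractions $\De$ of the form \eqref{blocks}. In practice
it is replaced by the \emph{diagonal scaling bound}
\[
 \hmu(M)=\inf\Big\{\Big\|\Big(\bigoplus_p I_{b_p}\otimes D_p\Big)M
 \Big(\bigoplus_p I_{a_p}\otimes D_p\Big)^{-1}\Big\|\colon
 D_p\in\BC^{n_p\times n_p}\text{ invertible}\Big\},
\]
which can be computed from linear matrix inequalities. For the classical
structures, made of $s$ scalar blocks of multiplicity at least two and $f$
square blocks of multiplicity one, $\mu=\hmu$ holds identically precisely
when $2s+f\le3$ (see Packard--Doyle \cite{PD}). Treil \cite{Treil} showed
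that $\hmu/\mu$ is unbounded as the number of blocks grows, even when all
multiplicities equal one.

Equality is restored by enlarging the uncertainty. Given a Hilbert space
$\cK$, let the entries of the $W_p$ be operators on $\cK$, replace $M$ by
$I_\cK\otimes M$, and call the resulting structured singular value
$\mu_\cK(M)$. Then $\mu(M)\le\mu_\cK(M)\le\hmu(M)$. The following theorem
extends work of Megretski--Treil \cite{MT}, Shamma \cite{Shamma} and
Paganini \cite{Paganini} (see also \cite{DP}) to repeated and rectangular
blocks.

\begin{theorem}[{Ball--Groenewald--ter Horst \cite[Theorem 3.2]{BGtH}}]
\label{T:BGtH}
If $\cK$ is separable and infinite-dimensional, then $\mu_\cK(M)=\hmu(M)$
for every structure \eqref{blocks} and every $M$.
\end{theorem}

Two questions remain.
\begin{itemize}
\item[(Q1)] How large must $\cK$ be? The rule $2s+f\le3$ concerns
$\dim\cK=1$ and Theorem \ref{T:BGtH} concerns $\dim\cK=\infty$.
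\item[(Q2)] Must the structure be finite? It is asserted in
\cite[Remark 4.5]{BGtH} that Theorem \ref{T:BGtH} fails for infinite
multiplicities and for infinitely many blocks.
\end{itemize}

There are partial answers to both. For (Q1), Bercovici, Foias and
Tannenbaum \cite{BFT90} proved that, for square blocks, one may take
$\dim\cK$ equal to the size of $M$; rectangular blocks of multiplicity one
are treated in \cite[Theorem 6.1]{BGtH}. Rank constraints in the dual of
the scaling problem were used by Meinsma, Shrivastava and Fu \cite{MSF} and
by Troeng \cite{Troeng} to study the case $\dim\cK=1$. For (Q2), the
lifting theorem of \cite{BFT90} was extended to certain
infinite-dimensional settings in \cite{BFKT,BFT96}. More recently, Shalit
and Shamovich \cite{SS} and Scherer, Shalit and Shamovich
\cite[Theorems 2.1 and 6.1]{SSS} characterized joint similarity of an
operator tuple into an operator space ball by invertibility of its linear
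pencil on the dual ball, with arguments on $\ell^2$ included.

Our Main Result (Theorem \ref{T:main}) answers both questions. Put
\[
 N=\sum_p n_p^2,\qquad N_q=\sum_{p\ne q}n_p^2,
\]
and call a scalar block $q$ \emph{dominant} if $n_q>N_q$. We prove that
$\mu_\cK(M)=\hmu(M)$ for all $M$ if and only if $\dim\cK\ge d_*$, where
\begin{equation}\label{dstar}
 d_*=\begin{cases}
  \max\{1,N_q\}&\text{if there is a dominant scalar block $q$,}\\[2pt]
  \lfloor\sqrt N\rfloor&\text{otherwise.}
 \end{cases}
\end{equation}
Here are some special cases.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c}
structure&$d_*$\\ \hline
$f$ blocks of multiplicity one and any sizes&$\lfloor\sqrt f\rfloor$\\
one nonscalar block of multiplicity $n$&$n$\\
$K\ge2$ blocks, each of multiplicity $n$&$\lfloor n\sqrt K\rfloor$\\
$f\ge1$ blocks of multiplicity one, one scalar block of multiplicity
$n>f$&$f$
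\end{tabular}
\end{center}
For classical structures the equation $d_*=1$ is the rule $2s+f\le3$. The
second line concerns the repeated full blocks that occur in fluid mechanics
\cite{MBSH}. Unlike the bound of \cite{BFT90}, the number $d_*$ does not
depend on the sizes of the nonscalar blocks.

The Main Result has no finiteness hypothesis, and the scalings may come
from any von Neumann algebra. In particular the assertion quoted in (Q2) is
incorrect. It was deduced from a supposed failure of the strict Bounded
Real Lemma for infinite-dimensional state spaces, a lemma which the same
authors later proved \cite[Theorem 1.6]{BGtH2}. Throughout, the uncertainty
is complex, and we do not estimate the size of the gap when $\dim\cK<d_*$.

The sufficiency half of the proof combines known methods. For
infinite-dimensional $\cK$ we carry out the separation argument of
\cite{MT,Paganini} and \cite[Section 5]{BGtH} in the predual of the scaling
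algebra. The bound $\lfloor\sqrt N\rfloor$ comes from the rank reduction of
Barvinok \cite{Barvinok} and Pataki \cite{Pataki}; for matrices and
multiplicity one it is a short step from \cite[Theorem 3H]{Troeng}. A
dominant scalar block is treated as a frequency variable, and we use
signals with finitely many frequencies, as do Poolla and Tikku \cite{PT}.

The principal contribution is that \eqref{dstar} is exact for \emph{every}
structure. Our examples are partial isometries, like the Morton--Doyle
example for four blocks (see \cite[Section 9]{PD} and \cite{Troeng}). The
difficult case is that of scalar blocks whose multiplicities are all less
than $d_*$, for instance two blocks of multiplicities $3$ and $4$, where
$d_*=5$ and $N=d_*^2$. There we obtain the examples from a dimension count
on products of Stiefel manifolds.

Section \ref{S:prelim} collects preliminaries. In Section \ref{S:setup} we
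define general uncertainty structures and state the Main Result. Equality
is proved in Section \ref{S:infinite} for infinite-dimensional $\cK$ and in
Section \ref{S:finite} for finite-dimensional $\cK$. Section \ref{S:sharp}
proves sharpness, and Section \ref{S:BRL} gives the application to the
Bounded Real Lemma.

\section{Preliminaries on positive functionals and dimension}
\label{S:prelim}

Hilbert spaces are complex, operators are bounded, and all infinite
dimensions are denoted by $\infty$. Representations are unital
$*$-representations. We write $\spr$ for the spectral radius, $\Herm_r$ for
the real space of Hermitian $r\times r$ matrices with the trace inner
product, and $\Ga\succ0$ if $\Ga$ is positive and invertible. The standard
basis of $\BC^r$ is $e_1,\dots,e_r$.

We use the following standard facts about a nonzero von Neumann algebra
$\cN$; see \cite[Chapters III--V]{Takesaki}.
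\begin{itemize}
\item[(V1)] The selfadjoint part of $\cN$ is the dual of the real Banach
space of selfadjoint normal functionals. Each such functional $\theta$ is a
difference $\theta_+-\theta_-$ of positive functionals with
$\theta_\pm(I)\le\|\theta\|$.
\item[(V2)] Either $\cN$ is isomorphic to a product $\prod_p\cL(\cH_p)$, or
it has a nonzero direct summand without minimal projections. Every normal
representation of $\cL(\cH_p)$ is a multiple of the identity
representation.
\item[(V3)] The image of a normal representation of $\cN$ is a von Neumann
algebra isomorphic to a direct summand of $\cN$.
\item[(V4)] Any two faithful normal representations of $\cN$ are
intertwined by a nonzero partial isometry.
\end{itemize}

For a vector $x$ in the space of a representation $\pi$ of $\cN$ we put
$\omega_x(\Ga)=\langle\pi(\Ga)x,x\rangle$. The next lemma is a form of the
Douglas lemma \cite{Douglas}. For $\theta=0$ and $\cN$ a type I factor it
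is \cite[Proposition 2.3]{BGtH}, and the error term is handled as in
Section 5 of that paper.

\begin{lemma}\label{L:Douglas}
Let $x$ and $y$ be vectors in the spaces of representations $\pi$ and
$\pi'$ of $\cN$. If $\omega_x\le\omega_y+\theta$ for a positive functional
$\theta$, then there is a contraction $\De$ with
\[
 \De\pi'(\Ga)=\pi(\Ga)\De\quad(\Ga\in\cN),\qquad
 \|x-\De y\|^2\le\theta(I).
\]
Conversely, $\omega_{\De y}\le\omega_y$ for every such intertwining
contraction $\De$.
\end{lemma}

\begin{proof}
Write $\theta=\omega_w$, with $w$ a vector in the GNS representation
$\pi''$ of $\theta$. The hypothesis, evaluated at $\Ga^*\Ga$, says that
$\pi'(\Ga)y\oplus\pi''(\Ga)w\mapsto\pi(\Ga)x$ is a well-defined
contraction. The closure of its domain reduces $\pi'\oplus\pi''$. Extending
by zero on the orthogonal complement, we get an intertwining contraction
$[\,\De\ \ \De''\,]$ with $x=\De y+\De''w$. Since $\|w\|^2=\theta(I)$, the
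first statement follows. For the second, note that
$\omega_{\De y}(\Ga^*\Ga)=\|\De\pi'(\Ga)y\|^2\le\omega_y(\Ga^*\Ga)$.
\end{proof}

In Section \ref{S:sharp} we also use the real dimension of semialgebraic
sets; see \cite[Section 2.8 and Theorem 9.3.2]{BCR}. It is monotone, it
agrees with the usual dimension on smooth manifolds, and the dimension of a
finite union is the largest of the dimensions. If all fibers of a
semialgebraic map $A\to B$ have dimension at most $k$, then
$\dim A\le\dim B+k$. Equality holds if the map is onto and all fibers have
dimension exactly $k$.

\section{Uncertainty structures}\label{S:setup}

\subsection{The general case}

An \emph{uncertainty structure} $\fS=(\cN,\pi_S,\pi_R)$ consists of a
nonzero von Neumann algebra $\cN$ of scalings and two faithful normal
representations of $\cN$, on a source space $\cH_S$ and a range space
$\cH_R$. For a nonzero Hilbert space $\cK$ let $\bDe(\cK)$ be the space of
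operators $\De\colon\cK\otimes\cH_R\to\cK\otimes\cH_S$ such that
\[
 \De\,(I_\cK\otimes\pi_R(\Ga))=(I_\cK\otimes\pi_S(\Ga))\,\De
 \qquad(\Ga\in\cN).
\]
For $M\in\cL(\cH_S,\cH_R)$ we define
\begin{align*}
 \mu_\cK(M)&=\sup\{\spr(\De(I_\cK\otimes M))\colon
   \De\in\bDe(\cK),\ \|\De\|\le1\},\\
 \hmu(M)&=\inf\{\|\pi_R(D)M\pi_S(D)^{-1}\|\colon
   D\in\cN\text{ invertible}\}.
\end{align*}
Since $\bDe(\cK)$ is a complex linear space, $1/\mu_\cK(M)$ is the infimum
of $\|\De\|$ over those $\De\in\bDe(\cK)$ for which $I-\De(I\otimes M)$ is
not invertible. This is the definition used in \cite{BGtH}. We write
$\mu_d$ when $\cK=\BC^d$.

Extending $\De$ by zero shows that $\mu_\cK\le\mu_{\cK'}$ when
$\cK\subset\cK'$. Moreover $\De(I\otimes M)$ is similar to
$\De(I\otimes\pi_R(D)M\pi_S(D)^{-1})$, so that
\begin{equation}\label{easy}
 \mu_\cK(M)\le\hmu(M)\le\|M\|.
\end{equation}
Taking $D=\Ga^{1/2}$ shows that $\hmu(M)\le1$ whenever
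$M^*\pi_R(\Ga)M\preceq\pi_S(\Ga)$ for some $\Ga\succ0$.

This setting contains the A-graphs of \cite[Section 3]{BGtH} whose algebras
$\bDe_p$ are von Neumann algebras. For these one takes
$\cN=\bigoplus_p\bDe_p'$ and uses the double commutant theorem.

\subsection{Block structures}

We call $\fS$ a \emph{block structure} if $\cN=\prod_p\cL(\cH_p)$ for a
family of nonzero Hilbert spaces $\cH_p$. By (V2) we may then write
\[
 \cH_S=\bigoplus_p\cE_{S,p}\otimes\cH_p,\qquad
 \cH_R=\bigoplus_p\cE_{R,p}\otimes\cH_p
\]
with nonzero spaces $\cE_{S,p}$ and $\cE_{R,p}$, where $\Ga=(\Ga_p)$ acts
as $\bigoplus_pI\otimes\Ga_p$. The elements of $\bDe(\cK)$ are the bounded
operators
\[
 \De=\bigoplus_pW_p\otimes I_{\cH_p},\qquad
 W_p\in\cL(\cK\otimes\cE_{R,p},\cK\otimes\cE_{S,p}).
\]
Block $p$ has multiplicity $n_p=\dim\cH_p$, and it is scalar if
$\dim\cE_{S,p}=\dim\cE_{R,p}=1$. When $\cH_S$ and $\cH_R$ are
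finite-dimensional we recover the setting of the Introduction.

As before, let $N_q=\sum_{p\ne q}n_p^2$, and call a scalar block $q$
dominant if $N_q$ is finite and $n_q>N_q$. There is at most one dominant
block.

\subsection{Main Result}

For any uncertainty structure put $N=\dim\cN$; this equals $\sum_pn_p^2$
for a block structure and $\infty$ otherwise. Define $d_*(\fS)$ by
\eqref{dstar}, with $\lfloor\sqrt\infty\rfloor=\infty$. The first line of
\eqref{dstar} applies only to block structures.

\begin{theorem}[Main Result]\label{T:main}
Let $\fS$ be an uncertainty structure and $\cK$ a nonzero Hilbert space.
The following conditions are equivalent:
\begin{enumerate}
\item $\mu_\cK(M)=\hmu(M)$ for every $M\in\cL(\cH_S,\cH_R)$.
\item $\dim\cK\ge d_*(\fS)$.
\end{enumerate}
Moreover, for every integer $d$ with $1\le d<d_*(\fS)$ there is a partial
isometry $M$ of rank $d+1$ such that
\[
 \mu_d(M)<\mu_{d+1}(M)=\hmu(M)=1.
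\]
\end{theorem}

\begin{remark}\label{R:reduce}
By \eqref{easy} and homogeneity, condition (1) is equivalent to the
implication
\begin{equation}\label{reduce}
 \hmu(M)>1\quad\Longrightarrow\quad\mu_\cK(M)\ge1
 \qquad\text{for all }M.
\end{equation}
To verify it we attach to $x\in\cK\otimes\cH_S$ the selfadjoint normal
functional
\[
 \phi_M(x)=\omega_{(I\otimes M)x}-\omega_x
\]
on $\cN$. Lemma \ref{L:Douglas} with $\theta=0$ shows that if $x\ne0$ and
$\phi_M(x)\ge0$, then $x=\De(I\otimes M)x$ for a contraction
$\De\in\bDe(\cK)$. Since
$\phi_M(\sum_je_j\otimes x_j)=\sum_j\phi_M(x_j)$, we obtain, for
$x_1,\dots,x_d\in\cH_S$ not all zero,
\begin{equation}\label{witness}
 \sum_{j=1}^d\phi_M(x_j)\ge0\quad\Longrightarrow\quad\mu_d(M)\ge1.
\end{equation}
\end{remark}

\section{Infinite-dimensional enhancement: a convexity argument in the
predual}\label{S:infinite}

We first remove the finiteness hypotheses from Theorem \ref{T:BGtH}.

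\begin{proposition}\label{P:infinite}
For every uncertainty structure, every infinite-dimensional $\cK$ and every
$M\in\cL(\cH_S,\cH_R)$ we have $\mu_\cK(M)=\hmu(M)$.
\end{proposition}

\begin{proof}
It suffices to prove \eqref{reduce} for $\cK=\ell^2$, so let $\hmu(M)>1$.
Let $\Pi$ be the cone of positive normal functionals on $\cN$, and let
\[
 \nabla=\{\phi_M(x)\colon x\in\ell^2\otimes\cH_S,\ \|x\|=1\}.
\]
The set $\nabla$ is convex, because $\ell^2\oplus\ell^2\cong\ell^2$ and
\[
 \phi_M(\sqrt t\,x\oplus\sqrt{1-t}\,x')=t\phi_M(x)+(1-t)\phi_M(x')
 \qquad(0\le t\le1).
\]

Suppose that $\nabla$ and $\Pi$ are at positive distance. By (V1) and the
Hahn--Banach theorem there are a selfadjoint $\Ga\in\cN$ and $\epsilon>0$
with
\[
 \phi(\Ga)+\epsilon\le\psi(\Ga)\qquad(\phi\in\nabla,\ \psi\in\Pi).
\]
Thus $\psi(\Ga)$ is bounded below on the cone $\Pi$, which forces
$\Ga\succeq0$. Taking $\psi=0$ gives
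$M^*\pi_R(\Ga)M-\pi_S(\Ga)\preceq-\epsilon I$. The left side stays negative
when $\Ga$ is replaced by $\Ga+\delta I$ with $\delta>0$ small. Hence
$\hmu(M)\le1$, a contradiction.

The distance is therefore zero. Choose unit vectors $x_k$ and
$\psi_k\in\Pi$ with $\|\phi_M(x_k)-\psi_k\|\to0$, and let $\theta_k$ be the
negative part of $\phi_M(x_k)-\psi_k$. Then
\[
 \omega_{x_k}\le\omega_{(I\otimes M)x_k}+\theta_k,\qquad\theta_k(I)\to0.
\]
Lemma \ref{L:Douglas} gives contractions $\De_k\in\bDe(\ell^2)$ with
$\|x_k-\De_k(I\otimes M)x_k\|\to0$. The direct sum $\De=\bigoplus_k\De_k$
is a contraction in $\bDe(\ell^2\otimes\ell^2)$, and $1$ is an approximate
eigenvalue of $\De(I\otimes M)$. As $\ell^2\otimes\ell^2\cong\ell^2$, we
conclude that $\mu_{\ell^2}(M)\ge1$.
\end{proof}

\section{Finite-dimensional enhancement: rank reduction and frequency
sampling}\label{S:finite}

For a bounded nonempty set $\cM\subset\cL(\cH_S,\cH_R)$ put
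\[
 \hmu(\cM)=\inf_D\,\sup_{M\in\cM}\|\pi_R(D)M\pi_S(D)^{-1}\|,
\]
where $D$ runs over the invertible elements of $\cN$. Both values in
\eqref{dstar} come from the next lemma. It does not require the infimum to
be attained, nor $\cH_S$ and $\cH_R$ to be finite-dimensional.

\begin{lemma}\label{L:alternative}
If $\dim\cN<\infty$ and $\hmu(\cM)>1$, then there are finitely many
$M_j\in\cM$ and $x_j\in\cH_S$ such that the functional
$\sum_j\phi_{M_j}(x_j)$ is positive and nonzero.
\end{lemma}

\begin{proof}
We use induction on $\dim\cN$. The finite sums in question form a convex
cone. If it meets the open cone of faithful positive functionals, we are
done. Otherwise we separate the two cones and obtain a nonzero
$\Ga\succeq0$ in $\cN$ with
\begin{equation}\label{weakStein}
 M^*\pi_R(\Ga)M\preceq\pi_S(\Ga)\qquad(M\in\cM).
\end{equation}
Since $\hmu(\cM)>1$, the element $\Ga$ is not invertible. Its kernel
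projection $P$ is therefore different from $0$ and $I$. In particular this
case does not occur if $\dim\cN=1$.

By \eqref{weakStein}, each $M\in\cM$ maps $\pi_S(P)\cH_S$ into
$\pi_R(P)\cH_R$. These two spaces carry an uncertainty structure with the
smaller algebra $P\cN P$. Let $\cM_P$ be the set of restricted operators.
Given $D_0$ invertible in $P\cN P$ and $t>0$, put $D_t=D_0+t\Ga^{1/2}$.
Decomposing according to $P$ and $I-P$, and suppressing the representations
on the right, we have
\[
 \pi_R(D_t)M\pi_S(D_t)^{-1}=\begin{bmatrix}
  D_0M_{11}D_0^{-1}&t^{-1}D_0M_{12}\Ga^{-1/2}\\
  0&\Ga^{1/2}M_{22}\Ga^{-1/2}\end{bmatrix},
\]
where the inverses are taken in the respective corners. The lower right
entry is a contraction by \eqref{weakStein}. The upper right entry tends to
zero as $t\to\infty$, uniformly on $\cM$. Hence
$\hmu(\cM)\le\max\{1,\hmu(\cM_P)\}$, and so $\hmu(\cM_P)>1$.

By induction there are $M_j\in\cM$ and $x_j\in\pi_S(P)\cH_S$ such that
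$\psi=\sum_j\phi_{M_j}(x_j)$ is positive and nonzero on $P\cN P$. Since
$M_jx_j\in\pi_R(P)\cH_R$, we have $\psi(T)=\psi(PTP)$ for all $T\in\cN$.
Thus $\psi$ is positive and nonzero on $\cN$.
\end{proof}

\begin{proposition}\label{P:sqrt}
If $N=\dim\cN<\infty$ and $d\ge\lfloor\sqrt N\rfloor$, then
$\mu_d(M)=\hmu(M)$ for all $M$.
\end{proposition}

\begin{proof}
Let $\hmu(M)>1$. Lemma \ref{L:alternative} gives a nonzero positive
functional $\psi=\sum_{j=1}^r\phi_M(x_j)$. Choose such a representation of
$\psi$ with $r$ minimal, and let $V\colon\BC^r\to\cH_S$ have columns $x_j$.
Define a real-linear map $\Lambda$ from $\Herm_r$ to the $N$-dimensional
real space of selfadjoint functionals on $\cN$ by
\[
 \Lambda(Z)(\Ga)=\tr\big(ZV^*(M^*\pi_R(\Ga)M-\pi_S(\Ga))V\big).
\]
Then $\Lambda(\xi\xi^*)=\phi_M(V\xi)$ and $\Lambda(I)=\psi$.

If $r^2>N$, then $\Lambda(Z)=0$ for some $Z\ne0$. Multiplying $Z$ by a real
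number, we may assume that its largest eigenvalue is $1$. Now $I-Z$ is a
sum of fewer than $r$ matrices $\xi\xi^*$, and $\Lambda(I-Z)=\psi$. This
sum is not empty because $\psi\ne0$, and it contradicts the minimality of
$r$. Hence $r\le\lfloor\sqrt N\rfloor$, and \eqref{witness} gives
$\mu_d(M)\ge\mu_r(M)\ge1$.
\end{proof}

\begin{proposition}\label{P:scalar}
Let $q$ be a scalar block of a block structure, with $N_q<\infty$ and $n_q$
arbitrary. If $d\ge\max\{1,N_q\}$, then $\mu_d(M)=\hmu(M)$ for all $M$.
\end{proposition}

\begin{proof}
Assume that $\mu_d(M)<1$. By Remark \ref{R:reduce} and Proposition
\ref{P:infinite} it is enough to show that $\mu_{\ell^2}(M)\le1$. If
$N_q=0$, then $\spr(M)=\mu_1(M)<1$, and $\spr(W\otimes M)\le\spr(M)$ for
every contraction $W$. So we may assume that $N_q\ge1$.

Write $\cN=\cL(\cH_q)\oplus\cN_0$, where $\dim\cN_0=N_q$, and
\[
 M=\begin{bmatrix}A&B\\C&E\end{bmatrix}\colon
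 \begin{bmatrix}\cH_q\\ \cH_S^0\end{bmatrix}\to
 \begin{bmatrix}\cH_q\\ \cH_R^0\end{bmatrix}.
\]
The choice $\De=I\oplus0$ shows that $\spr(A)<1$. Hence
\[
 F(z)=E+zC(I-zA)^{-1}B=\sum_{k\ge0}z^kF_k
\]
is analytic near the closed unit disk. Consider
$\cM=\{F(z)\colon|z|=1\}$ relative to the structure with algebra $\cN_0$.

\smallskip
\noindent\textbf{Step 1: $\hmu(\cM)\le1$.}
Otherwise Lemma \ref{L:alternative} gives unimodular numbers $z_j$ and
vectors $u_j\in\cH_S^0$ such that $\sum_j\phi_{F(z_j)}(u_j)$ is positive
and nonzero on $\cN_0$. The terms lie in a real space of dimension $N_q$.
By Carath\'eodory's theorem for cones we may assume, after rescaling the
$u_j$, that there are at most $N_q$ terms. Put
$h_j=z_j(I-z_jA)^{-1}Bu_j$ and $x_j=h_j\oplus u_j$. Then
\[
 Mx_j=\overline{z_j}\,h_j\oplus F(z_j)u_j.
\]
Thus $\phi_M(x_j)$ vanishes on $\cL(\cH_q)$ and agrees with
$\phi_{F(z_j)}(u_j)$ on $\cN_0$. By \eqref{witness} we get $\mu_d(M)\ge1$,
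a contradiction.

\smallskip
\noindent\textbf{Step 2: $\mu_{\ell^2}(M)\le1$.}
Let $\De\in\bDe(\ell^2)$ with $\|\De\|<1$. Since block $q$ is scalar,
$\De=(W\otimes I)\oplus\De_0$ with $W\in\cL(\ell^2)$. The upper left entry
$I-W\otimes A$ of $I-\De(I\otimes M)$ is invertible, and its Schur
complement is
\[
 I-\De_0F(W),\qquad\text{where}\quad F(W)=\sum_{k\ge0}W^k\otimes F_k.
\]
By Step 1 there is an invertible $D\in\cN_0$ such that
$G(z)=\pi_R(D)F(z)\pi_S(D)^{-1}$ satisfies
$\|\De\|\sup_{|z|=1}\|G(z)\|<1$. The contraction $W$ has a unitary dilation
\cite{NF}, and therefore $\|G(W)\|\le\sup_{|z|=1}\|G(z)\|$. So $\De_0F(W)$
is similar to the strict contraction $\De_0G(W)$. It follows that
$I-\De(I\otimes M)$ is invertible, as required.
\end{proof}

\section{Sharpness of the threshold: rigid pairs and a dimension count}
\label{S:sharp}

Throughout this section $r\ge2$ is an integer.

\subsection{Rigid pairs}

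We say that operators $V\colon\BC^r\to\cH_S$ and $U\colon\BC^r\to\cH_R$
form a \emph{rigid pair of order $r$} if
\begin{itemize}
\item[(R1)] $V^*V=U^*U$, and
\item[(R2)] a matrix $Z\in\Herm_r$ satisfies
$\tr(ZV^*\pi_S(\Ga)V)=\tr(ZU^*\pi_R(\Ga)U)$ for all $\Ga\in\cN$ if and only
if $Z\in\BR I$.
\end{itemize}
For $r=2$ this is the mechanism of the classical counterexamples, as
presented in \cite[Sections 4 and 5]{Troeng}.

\begin{lemma}\label{L:rigid}
If there is a rigid pair of order $r$, then there is a partial isometry $M$
of rank $r$ with $\mu_{r-1}(M)<\mu_r(M)=\hmu(M)=1$.
\end{lemma}

\begin{proof}
If $V\xi=0$, then $U\xi=0$ by (R1). Then (R2) gives $\xi\xi^*\in\BR I$, so
$\xi=0$. We may thus put $V^+=(V^*V)^{-1}V^*$ and $M=UV^+$. By (R1), $M$ is
a partial isometry whose initial space is the range of $V$, and $MV=U$.
Condition (R2) with $Z=I$ says that $\sum_{j=1}^r\phi_M(Ve_j)=0$. By
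\eqref{witness} and \eqref{easy}, $\mu_r(M)=\hmu(M)=1$.

Suppose that $\mu_{r-1}(M)=1$. The operator $\De(I\otimes M)$ has the same
nonzero spectrum, consisting of eigenvalues, as the finite matrix
$(I\otimes V^+)\De(I\otimes U)$. This matrix depends continuously on $\De$
in the weak operator topology, in which the unit ball of $\bDe(\BC^{r-1})$
is compact. So the supremum defining $\mu_{r-1}(M)$ is attained.
Multiplying a maximizer by a unimodular number, we find a contraction
$\De\in\bDe(\BC^{r-1})$ and $x\ne0$ with $x=\De(I\otimes M)x$.

It follows that $\|(I\otimes M)x\|=\|x\|$, and hence
$x=\sum_{j=1}^{r-1}e_j\otimes V\xi_j$ for some $\xi_j\in\BC^r$. By Lemma
\ref{L:Douglas} the functional $\phi_M(x)$ is positive. It vanishes at $I$,
so it is zero. Now (R2) shows that the nonzero matrix
$\sum_{j=1}^{r-1}\xi_j\xi_j^*$ is a multiple of $I$. This is impossible,
since its rank is less than $r$.
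\end{proof}

For a block structure we specify $V$ and $U$ by finitely many components
$V_{p,i},U_{p,i}\colon\BC^r\to\cH_p$, where $i$ labels orthonormal vectors
in $\cE_{S,p}$ and $\cE_{R,p}$, respectively. Components that are not
mentioned are zero, and we omit $i$ when only one vector is used. Condition
(R1) reads
\[
 \sum_{p,i}V_{p,i}^*V_{p,i}=\sum_{p,i}U_{p,i}^*U_{p,i},
\]
and (R2) says that the Hermitian solutions of the system
\begin{equation}\label{R2block}
 \sum_iV_{p,i}ZV_{p,i}^*=\sum_iU_{p,i}ZU_{p,i}^*\qquad\text{for all }p
\end{equation}
are exactly the real multiples of $I$. When $n_q\ge r$ we regard $\BC^r$ as
a subspace of $\cH_q$.

\subsection{Three explicit constructions}

\begin{lemma}\label{L:nonscalar}
A block structure with a nonscalar block $q$ of multiplicity $n_q\ge r$ has
a rigid pair of order $r$.
\end{lemma}

\begin{proof}
The definition of a rigid pair is symmetric in source and range, so we may
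assume that $\dim\cE_{R,q}\ge2$. Let $T_1$ be a diagonal unitary
$r\times r$ matrix with distinct eigenvalues, and let $T_2$ be the cyclic
shift. Put $V_q=I_r$ and $U_{q,i}=T_i/\sqrt2$ for $i=1,2$. Then (R1) holds,
and \eqref{R2block} becomes
\[
 Z=\tfrac12(T_1ZT_1^*+T_2ZT_2^*).
\]
By strict convexity of the Hilbert--Schmidt norm this holds exactly when
$Z$ commutes with $T_1$ and $T_2$, that is, when $Z$ is scalar.
\end{proof}

\begin{lemma}\label{L:large}
A block structure with a block $q$ such that $n_q\ge r$ and $N_q\ge r$ has
a rigid pair of order $r$.
\end{lemma}

\begin{proof}
Rank-one projections span $\Herm_n$ for every $n$. Since $N_q\ge r$, we can
choose blocks $p(1),\dots,p(r)\ne q$, not necessarily distinct, and unit
vectors $v_j\in\cH_{p(j)}$ such that the projections $v_jv_j^*$ are
linearly independent in $\cN$. Read $j$ modulo $r$. For $p\ne q$ put
\[
 V_pe_j=\begin{cases}v_j&\text{if }p(j)=p,\\0&\text{otherwise,}\end{cases}
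 \qquad U_pe_j=V_pe_{j+1}.
\]
The Hermitian matrix $G=\sum_{p\ne q}(U_p^*U_p-V_p^*V_p)$ has zero
diagonal. Let $T=\diag[\la_1,\dots,\la_r]$ with distinct unimodular
$\la_j$, and define $H\in\Herm_r$ by
\[
 H_{ij}=\frac{G_{ij}}{1-\overline{\la_i}\la_j}\quad(i\ne j),\qquad
 H_{ii}=t,
\]
with $t$ so large that $H\succ0$. Then $H-T^*HT=G$, so (R1) holds with
$V_q=H^{1/2}$ and $U_q=H^{1/2}T$.

For $p=q$, equation \eqref{R2block} says that $Z=TZT^*$, that is,
$Z=\diag[z_1,\dots,z_r]$. The remaining equations then say that
$\sum_jz_jv_jv_j^*=\sum_jz_jv_{j+1}v_{j+1}^*$ in $\cN$. This holds exactly
when all $z_j$ are equal.
\end{proof}

\begin{lemma}\label{L:diffuse}
An uncertainty structure that is not a block structure has a rigid pair of
every order $r\ge2$.
\end{lemma}

\begin{proof}
By (V2) there is a nonzero central projection $P$ such that $P\cN$ has no
minimal projections. By (V4), applied to $P\cN$, there is a nonzero partial
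isometry $T\in\bDe(\BC)$ whose initial space $\cR$ lies in $\pi_R(P)\cH_R$.
The space $\cR$ reduces $\pi_R$. It contains no nonzero irreducible
subrepresentation, since by (V3) this would give $P\cN$ a direct summand of
the form $\cL(\cG)$. We can therefore split $\cR$ into $r^2$ nonzero
mutually orthogonal reducing subspaces $\cR_j$.

The image of $\cN$ on $\cR_j$ is infinite-dimensional, for otherwise
$\cR_j$ would contain an irreducible subrepresentation. Thus the
functionals $\omega_y$ with $y\in\cR_j$ span an infinite-dimensional space.
We may then choose, one after another, unit vectors $y_j\in\cR_j$ such that
the $\omega_{y_j}$ are linearly independent. Choose also unit vectors
$\xi_j\in\BC^r$, indexed modulo $r^2$, such that the $\xi_j\xi_j^*$ form a
basis of $\Herm_r$. With $V=\sum_j(Ty_j)\xi_j^*$ and
$U=\sum_jy_j\xi_{j+1}^*$ we have
\[
 V^*\pi_S(\Ga)V=\sum_j\omega_{y_j}(\Ga)\,\xi_j\xi_j^*,\qquad
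 U^*\pi_R(\Ga)U=\sum_j\omega_{y_j}(\Ga)\,\xi_{j+1}\xi_{j+1}^*.
\]
Taking $\Ga=I$ gives (R1). The equations in (R2) hold exactly when all the
numbers $\xi_j^*Z\xi_j$ have a common value $t$, that is, when $Z=tI$.
\end{proof}

\subsection{Blocks of small multiplicity}

The remaining case is the following.

\begin{proposition}\label{P:small}
Suppose that a block structure has blocks $1,\dots,K$ with
\begin{equation}\label{small}
 n_p\le r-1\quad(1\le p\le K),\qquad\sum_{p=1}^Kn_p^2\ge r^2.
\end{equation}
Then it has a rigid pair of order $r$.
\end{proposition}

We use only these $K$ blocks, with one component $V_p$ and one component
$U_p$ for each. So in this subsection we write $N=\sum_{p=1}^Kn_p^2$. Note
that \eqref{small} forces $K\ge2$ and $\sum_pn_p\ge r$.

Let $\St(n,r)$ be the Stiefel manifold of isometries $\BC^n\to\BC^r$. It is
connected and has real dimension $2nr-n^2$. We begin with the pairs of
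isometries that compress a given Hermitian matrix to the same matrix. We
write $t_+=\max\{t,0\}$.

\begin{lemma}\label{L:codim}
Let $1\le n\le r$, and let the distinct eigenvalues of $Z\in\Herm_r$ have
multiplicities $m_1,\dots,m_s$. Then the set
\[
 \Sigma_n(Z)=\{(X,Y)\in\St(n,r)^2\colon X^*ZX=Y^*ZY\}
\]
has codimension at least $n^2-\sum_{k=1}^s(m_k+n-r)_+^2$ in $\St(n,r)^2$.
\end{lemma}

\begin{proof}
Let $\la_k$ and $\cG_k$ be the eigenvalues and eigenspaces of $Z$, and put
$t_k=m_k+n-r$. To $(X,Y)\in\Sigma_n(Z)$ we attach the mutually orthogonal
subspaces
\[
 \cF_k=\{h\in\BC^n\colon Xh\in\cG_k\text{ and }Yh\in\cG_k\},\qquad
 f_k=\dim_\BC\cF_k.
\]

\smallskip
\noindent\textbf{Step 1: $f_k\ge t_k$ for every $k$.}
Let $Q$ be the orthogonal projection onto $\cG_k^\perp$. The map
$h\mapsto QXh\oplus QYh$ has kernel $\cF_k$. Since
$X^*(Z-\la_kI)X=Y^*(Z-\la_kI)Y$, its range is totally isotropic for the
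nondegenerate Hermitian form $(Z-\la_kI)\oplus(\la_kI-Z)$ on
$\cG_k^\perp\oplus\cG_k^\perp$. A totally isotropic subspace has at most
half the dimension of the whole space. Hence $n-f_k\le r-m_k$.

\smallskip
\noindent\textbf{Step 2: the case where all $f_k$ vanish.}
We claim that at such a point the map $(X,Y)\mapsto X^*ZX-Y^*ZY$ from
$\St(n,r)^2$ to $\Herm_n$ is a submersion. Let $H\in\Herm_n$ be orthogonal
to the range of its differential. Differentiating along the curves
$(e^{i\tau B}X,Y)$, with $B\in\Herm_r$, gives
\[
 \tr\big((XHX^*Z-ZXHX^*)B\big)=0\qquad(B\in\Herm_r).
\]
So $XHX^*$ commutes with $Z$, and in the same way so does $YHY^*$. Put
$T=X^*ZX=Y^*ZY$. Multiplying the two commutation relations on the right by
$X$ and $Y$, respectively, we get
\[
 ZXH=XHT,\qquad ZYH=YHT.
\]
If $H\ne0$, choose an eigenvector $g$ of $T$, say $Tg=\la g$, with
$h=Hg\ne0$. Then $ZXh=\la Xh$ and $ZYh=\la Yh$, so $h$ belongs to some
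$\cF_k$. This is a contradiction, and the claim follows. Consequently the
part of $\Sigma_n(Z)$ where all $f_k$ vanish has dimension at most
\begin{equation}\label{regular}
 2(2nr-n^2)-n^2=4nr-3n^2.
\end{equation}

\smallskip
\noindent\textbf{Step 3: the general case.}
Fix values $f_1,\dots,f_s$ that occur, and let $\Sigma'$ be the
corresponding semialgebraic part of $\Sigma_n(Z)$. Put $f=\sum_kf_k$,
$n'=n-f$ and $r'=r-f$. Send $(X,Y)\in\Sigma'$ to the tuple
$(P_k,XP_k,YP_k)_k$, where $P_k$ is the orthogonal projection onto $\cF_k$.
Such a tuple consists of mutually orthogonal subspaces $\cF_k$ of the given
dimensions, with two isometries $\cF_k\to\cG_k$ for each $k$. These tuples
form a set of dimension
\begin{equation}\label{base}
 \Big(n^2-n'^2-\sum_kf_k^2\Big)+2\sum_k(2f_km_k-f_k^2).
\end{equation}

Fix a tuple and put $\cF=\bigoplus_k\cF_k$. A point of the fiber is
determined by the restricted isometries
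\[
 X'\colon\cF^\perp\to(X\cF)^\perp,\qquad
 Y'\colon\cF^\perp\to(Y\cF)^\perp.
\]
The two target spaces depend only on the tuple. They reduce $Z$, and on
each of them $\la_k$ has multiplicity $m_k-f_k$. We may therefore identify
both with $\BC^{r'}$ so that the two restrictions of $Z$ become the same
matrix $Z'$. Then $(X',Y')\in\Sigma_{n'}(Z')$. All the subspaces attached
to this pair are zero, because $\cF^\perp\cap\cF_k=\{0\}$. By
\eqref{regular} the fiber has dimension at most $4n'r'-3n'^2$; this is also
true if $n'=0$. Adding \eqref{base} and using $r'-n'=r-n$, we obtain
\begin{align*}
 \dim\Sigma'&\le n^2+4(n-f)(r-n)+\sum_k(4f_km_k-3f_k^2)\\
 &=4nr-3n^2+\sum_kf_k(4t_k-3f_k).
\end{align*}
If $t_k\le0$, the $k$th term of the last sum is at most $0$. If $t_k>0$, it
equals $t_k^2-(f_k-t_k)(3f_k-t_k)$, which is at most $t_k^2$ by Step 1.
Since $\St(n,r)^2$ has dimension $4nr-2n^2$, the lemma follows.
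\end{proof}

Now let $\cS=\prod_{p=1}^K\St(n_p,r)^2$. For $\sigma=(X_p,Y_p)_p\in\cS$
define
\[
 L_\sigma\colon\Herm_r\to\bigoplus_{p=1}^K\Herm_{n_p},\qquad
 L_\sigma Z=(X_p^*ZX_p-Y_p^*ZY_p)_p.
\]
The kernel of $L_\sigma$ always contains $I$. The next lemma limits how
often it is larger.

\begin{lemma}\label{L:incidence}
Assume \eqref{small}. For $\kappa\ge2$ the set
$\cS_\kappa=\{\sigma\in\cS\colon\dim\ker L_\sigma=\kappa\}$ has dimension
at most $\dim\cS-\kappa$.
\end{lemma}

\begin{proof}
For integers $1\le m,n\le r-1$ we have
\begin{equation}\label{numerical}
 (m+n-r)_+^2\le\frac{n^2}{r^2}\,(m^2-1).
\end{equation}
Indeed, this is clear if $t=m+n-r\le0$, while for $t>0$
\[
 m^2n^2-r^2t^2=(r-m)(r-n)(mn+rt)\ge(r-m)mn\ge(r-1)n\ge n^2.
\]

Let $Z\in\Herm_r\setminus\BR I$ have eigenvalue multiplicities
$m_1,\dots,m_s$; each is at most $r-1$. By Lemma \ref{L:codim},
\eqref{numerical} and \eqref{small}, the set
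$\{\sigma\colon L_\sigma Z=0\}=\prod_p\Sigma_{n_p}(Z)$ has codimension in
$\cS$ at least
\[
 \sum_{p=1}^K\frac{n_p^2}{r^2}\Big(r^2-\sum_{k=1}^s(m_k^2-1)\Big)
 \ge r^2-\sum_{k=1}^sm_k^2+s.
\]
The right side is the dimension of the set of Hermitian matrices with these
multiplicities: the eigenspaces contribute $r^2-\sum_km_k^2$ and the
eigenvalues contribute $s$. There are finitely many patterns of
multiplicities, so the set
\[
 \cI=\{(\sigma,Z)\in\cS\times(\Herm_r\setminus\BR I)\colon L_\sigma Z=0\}
\]
has dimension at most $\dim\cS$. For $\kappa\ge2$, the fiber of $\cI$ over
each point of $\cS_\kappa$ has dimension $\kappa$. Hence
$\dim\cS_\kappa+\kappa\le\dim\cS$ whenever $\cS_\kappa$ is nonempty.
\end{proof}

A generic $\sigma$ thus gives (R2). It remains to obtain (R1) at the same
time.

\begin{proof}[Proof of Proposition \ref{P:small}]
For $\sigma\in\cS$ and $H=(H_p)_p\in\bigoplus_p\Herm_{n_p}$ put
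\[
 \Psi(\sigma,H)=L_\sigma^*H=\sum_{p=1}^K(X_pH_pX_p^*-Y_pH_pY_p^*).
\]
We regard $\Psi$ as a map into the $(r^2-1)$-dimensional space of Hermitian
matrices of trace zero, and consider the semialgebraic set
\[
 \cZ=\{(\sigma,H)\colon\Psi(\sigma,H)=0,\ H_p\succ0\text{ for all }p\}.
\]

We first find a point of $\cZ$ at which $\Psi$ is a submersion. Choose
isometries $X_p$ whose columns together span $\BC^r$, and such that no
column of $X_p$ is orthogonal to a column of $X_{p'}$ for $p\ne p'$. This
is possible: since $\sum_pn_p\ge r$, each of these finitely many conditions
fails only on a proper real-analytic subset of the connected manifold
$\prod_p\St(n_p,r)$. With $Y_p=X_p$ and $H_p=\diag[1,2,\dots,n_p]$ we get a
point of $\cZ$.

Let $Z$ be a Hermitian matrix of trace zero that is orthogonal to the range
of the differential of $\Psi$ at this point. Varying one $X_p$ along the
curves $e^{i\tau B}X_p$ shows, as before, that $Z$ commutes with
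$X_pH_pX_p^*$. The columns of $X_p$ are eigenvectors of this matrix for
simple eigenvalues, so they are eigenvectors of $Z$. Nonorthogonal
eigenvectors of $Z$ have the same eigenvalue. Since $K\ge2$, all the
columns of all the $X_p$ belong to one eigenvalue of $Z$. They span
$\BC^r$, so $Z$ is scalar and hence zero. Thus $\Psi$ is a submersion at
our point, and
\begin{equation}\label{Zbig}
 \dim\cZ\ge\dim\cS+N-r^2+1.
\end{equation}

For $\sigma\in\cS_\kappa$ the kernel of $L_\sigma^*$ has dimension
$N-r^2+\kappa$. By Lemma \ref{L:incidence}, the part of $\cZ$ lying over
$\bigcup_{\kappa\ge2}\cS_\kappa$ therefore has dimension at most
$\dim\cS+N-r^2$. Comparing with \eqref{Zbig}, we find $(\sigma,H)\in\cZ$
with $\ker L_\sigma=\BR I$. For this point put
\[
 V_p=H_p^{1/2}X_p^*,\qquad U_p=H_p^{1/2}Y_p^*\qquad(1\le p\le K).
\]
Then (R1) is the equation $\Psi(\sigma,H)=0$. Since the $H_p$ are
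invertible, the system \eqref{R2block} is equivalent to $L_\sigma Z=0$,
which gives (R2).
\end{proof}

\subsection{Proof of Theorem \ref{T:main}}

The implication (2) $\Rightarrow$ (1) follows from Proposition
\ref{P:infinite} if $\cK$ is infinite-dimensional, and from Propositions
\ref{P:sqrt} and \ref{P:scalar} otherwise.

The converse follows from the last assertion of the theorem. To prove that
assertion, let $r=d+1$, so that $2\le r\le d_*(\fS)$. By Lemma
\ref{L:rigid} we need only produce a rigid pair of order $r$. Lemma
\ref{L:diffuse} does this if $\fS$ is not a block structure. If there is a
dominant scalar block $q$, then $r\le N_q<n_q$ and Lemma \ref{L:large}
applies.

There remain the block structures without a dominant scalar block, for
which $r^2\le N$. Suppose that some block $q$ has $n_q\ge r$. If it is
nonscalar, we use Lemma \ref{L:nonscalar}. If it is scalar, then
$N_q\ge n_q\ge r$ because it is not dominant, and we use Lemma
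\ref{L:large}. Finally, if $n_p\le r-1$ for all $p$, then finitely many of
the blocks satisfy \eqref{small}, and Proposition \ref{P:small} applies.
\qed

\section{The strict Bounded Real Lemma with arguments of least size}
\label{S:BRL}

The strict Bounded Real Lemma of Ball, Groenewald and Malakorn
\cite[Theorem 3.4]{BGM} treats structured noncommutative systems with
finite-dimensional state spaces, and tests the transfer function at
operator arguments. It is derived from Theorem \ref{T:BGtH} in
\cite[Remark 4.4]{BGtH} by adjoining a performance block. The same device
turns Theorem \ref{T:main} into a sharp statement for arbitrary state
spaces.

Let $\fS$ be an uncertainty structure, and let $\cU$ and $\cY$ be nonzero
Hilbert spaces. Denote by $\fS^+$ the structure with algebra $\cN\oplus\BC$
acting on $\cH_S\oplus\cU$ and $\cH_R\oplus\cY$. A colligation
\[
 \bU=\begin{bmatrix}A&B\\C&E\end{bmatrix}\colon
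 \begin{bmatrix}\cH_S\\ \cU\end{bmatrix}\to
 \begin{bmatrix}\cH_R\\ \cY\end{bmatrix}
\]
has the transfer function
\[
 S(\De)=I\otimes E+(I\otimes C)(I-\De(I\otimes A))^{-1}\De(I\otimes B),
\]
defined for those $\De\in\bDe(\cK)$ for which the inverse exists.

\begin{theorem}\label{T:BRL}
Let $\cK$ be a nonzero Hilbert space, and consider the following conditions
on $\bU$.
\begin{enumerate}
\item As $\De$ ranges over the contractions in $\bDe(\cK)$, the operators
$I-\De(I\otimes A)$ have uniformly bounded inverses, and
$\sup_\De\|S(\De)\|<1$.
\item There is $\Ga\succ0$ in $\cN$ such that
\[
 \begin{bmatrix}\pi_S(\Ga)&0\\0&I\end{bmatrix}
 -\bU^*\begin{bmatrix}\pi_R(\Ga)&0\\0&I\end{bmatrix}\bU\succ0.
\]
\end{enumerate}
Then {\rm(2)} always implies {\rm(1)}. The converse holds for every $\bU$
if and only if $\dim\cK\ge d_*(\fS^+)$.
\end{theorem}

\begin{proof}
We compute $\mu_\cK(\bU)$ and $\hmu(\bU)$ relative to $\fS^+$, and we omit
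the factors $I_\cK\otimes{}$. Normalizing the scalar part of a scaling
shows that (2) is equivalent to $\hmu(\bU)<1$.

Assume (2). Scaling by $\Ga^{1/2}\oplus1$ leaves $S$ unchanged and changes
$I-\De A$ by a fixed similarity. So we may assume that $\rho=\|\bU\|<1$.
Then $\|(I-\De A)^{-1}\|\le(1-\rho)^{-1}$ for every contraction $\De$.
Given $u$, let $x$ solve $x=\De(Ax+Bu)$. We have
\[
 \|x\|^2+\|S(\De)u\|^2\le\|\bU(x\oplus u)\|^2\le\rho^2(\|x\|^2+\|u\|^2),
\]
so $\|S(\De)\|\le\rho$. This proves (1).

The uncertainties of $\fS^+$ have the form $\De\oplus\De'$, where
$\De\in\bDe(\cK)$ and $\De'\in\cL(\cK\otimes\cY,\cK\otimes\cU)$ is
arbitrary. If $I-\De A$ is invertible, its Schur complement in
$I-(\De\oplus\De')\bU$ is $I-\De'S(\De)$. Under (1), the operators
$I-(\De\oplus\De')\bU$ therefore have uniformly bounded inverses on the
unit ball. They remain invertible on a slightly larger ball, so
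$\mu_\cK(\bU)<1$. If $\dim\cK\ge d_*(\fS^+)$, Theorem \ref{T:main} now
gives (2).

If $\dim\cK<d_*(\fS^+)$, Theorem \ref{T:main} gives a finite-rank $\bU$ and
a number $\rho$ with $\mu_\cK(\bU)<\rho<1=\hmu(\bU)$. Then (2) fails. Let
$\De$ be a contraction. Taking $\De'=0$ shows that $I-\De A$ is invertible.
Next, $I-\De'S(\De)$ is invertible whenever $\|\De'\|\le1/\rho$, and so
$\|S(\De)\|\le\rho$. Finally, factor $A=A_1A_2$ through a
finite-dimensional space. Then
\[
 (I-\De A)^{-1}=I+\De A_1(I-A_2\De A_1)^{-1}A_2.
\]
As in the proof of Lemma \ref{L:rigid}, the invertible matrices
$I-A_2\De A_1$ form a compact set. Their inverses are thus uniformly
bounded, and (1) holds.
\end{proof}

\begin{remark}
If $\fS$ consists of one scalar block, then $d_*(\fS^+)=1$ for every
multiplicity. Theorem \ref{T:BRL} is then the one-variable strict Bounded
Real Lemma with an arbitrary state space (compare
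\cite[Theorem 1.6]{BGtH2}). A Givone--Roesser system in $K\ge2$ variables
whose partial state spaces all have finite dimension $n$ corresponds to $K$
scalar blocks of multiplicity $n$. For these systems the least size of the
matrix arguments is $\lfloor\sqrt{Kn^2+1}\rfloor$. A Fornasini--Marchesini
system in at least two variables with an $n$-dimensional state space
corresponds to one nonscalar block of multiplicity $n$, and the least size
is $n$.
\end{remark}

\end{document}
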